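# A SHORT PROOF OF THE CORRECTED DETECTABILITY THEOREM FOR F-TEST CONFIDENCE SETS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In normal linear regression with a full-rank design, the submodels accepted by an F-test against the full model form a confidence set. The main theorem of Ferrari and Yang (2015) concerns when all these submodels contain every true predictor. It gives a necessary condition, a sufficient condition, and a setting in which the latter is necessary. The sufficiency assertion is false as printed, as Zheng, Ferrari and Yang (2019) have pointed out. We give short, self-contained proofs of the other two assertions at full strength and of the corrected sufficiency assertion. The corrected assertion is obtained with the constant 16 at every confidence level, provided the residual degrees of freedom diverge. No exponential inequality for chi-square variables is used. The argument also yields an explicit counterexample to the printed assertion.

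*Key words and phrases:* Confidence set, detectability, F-test, linear regression, variable selection.

## 1. Introduction

Regression data often fit several sets of predictors about equally well. A confidence set of models reports all the sets that cannot be ruled out. Its coverage guarantees that the true model is usually on the list, but says nothing about what else is there. One would like to know how strong the signal must be before every model on the list contains all the true predictors.

Sets of plausible models were studied by Shimodaira (1998) and Hansen, Lunde and Nason (2011), and more recently by Lewis and Battey (2023). Ferrari and Yang (2015) built such a set from F-tests and called the property above *asymptotic detectability*. Their Theorem 1, on coverage, is immediate from the construction. Their main result, Theorem 2, relates detectability to the noncentrality parameters of the tests when the number of predictors grows.

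That theorem cannot be proved exactly as stated. Zheng, Ferrari and Yang (2019, Section 2.3) reported an error in its sufficient condition. For a model that omits $d$ of the $p$ predictors, they replaced the order $\sqrt{d\log(p/d)}$ by $d\log(p/d)$. The correction is theirs. Our contribution is an elementary proof of the theorem so corrected.

Each part of the proof rests on one observation. For necessity, rotation invariance lets us spread the signal evenly over the coordinates with random signs. For sufficiency, only the coordinate in the direction of the signal is needed. For sharpness, the omission of a true predictor can be hidden by also omitting the noise predictors whose estimated effects happen to be small.

The first two devices are borrowed. Random signs are standard in minimax testing (Ingster (1993), Baraud (2002)). Summing error probabilities over subsets of each size, and isolating the Gaussian coordinate along the signal, are familiar in support recovery; see, respectively, Wainwright (2009) and Comminges and Dalalyan (2012).

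Section 2 states the results, Section 3 compares them with earlier work, and Section 4 concludes. The proofs are in the Appendix.

## 2. Detectability of the True Terms

### 2.1. Setup

We observe

$$Y=\mu+\epsilon,\qquad \mu=\beta_0\mathbf 1+\sum_{j=1}^p\beta_jx_j,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{2.1}$$

where $\mathbf 1,x_1,\dots,x_p\in\mathbb R^n$ are fixed and linearly independent, and $m=n-p-1\ge1$. All these quantities may depend on $n$. Rescaling $Y$ does not change an F-statistic, so we take $\sigma=1$.

A model is a subset $\gamma$ of $\{1,\dots,p\}$, always fitted with an intercept. It omits $d_\gamma=p-|\gamma|$ predictors. The true model $\gamma^*=\{j\ge1:\beta_j\neq0\}$ has size $p_0\ge1$, and $\Gamma_u$ is the collection of models that do not contain $\gamma^*$.

Let $\Pi_\gamma$ be the orthogonal projection onto the span of $\mathbf 1$ and $\{x_j:j\in\gamma\}$, and let $\Pi$ be the corresponding projection for the full model. Then $Q_\gamma=\Pi-\Pi_\gamma$ is an orthogonal projection of rank $d_\gamma$. Put

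$$T_\gamma=\|Q_\gamma Y\|^2,\qquad \delta_\gamma=\|Q_\gamma\mu\|^2,\qquad s^2=\|Y-\Pi Y\|^2/m.$$

The noncentrality parameter $\delta_\gamma$ is the squared distance from $\mu$ to the range of $\Pi_\gamma$. The variable $ms^2$ is $\chi^2_m$ and is independent of $Q_\gamma Y$.

Fix $0<\alpha<1$. Let $q_d=dF_{d,m}(\alpha)$, where $F_{d,m}(\alpha)$ is the upper $\alpha$ quantile of the F-distribution. The exact confidence set $\widehat\Gamma$ contains the full model, and for every other model

$$\gamma\in\widehat\Gamma\iff T_\gamma\le q_{d_\gamma}s^2.\tag{2.2}$$

Since $\delta_{\gamma^*}=0$, the coverage is exactly $1-\alpha$, or 1 if $\gamma^*$ is the full model.

Let $D_n$ be the event that $\widehat\Gamma\cap\Gamma_u$ is empty. The true terms are *asymptotically detectable at level $\alpha$* if $P(D_n)\to1$.

### 2.2. Detectability conditions

Write $H(d)=d\{1+\log(p/d)\}$ for $1\le d\le p$. This function is increasing, and

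$$d\le H(d)\le p,\qquad \binom pd\le\Big(\frac{ep}{d}\Big)^d=e^{H(d)}.$$

The sufficient condition printed in Ferrari and Yang (2015) is

$$\min_{\gamma\in\Gamma_u}\frac{\delta_\gamma}{\xi_n+\sqrt{H(d_\gamma)}}>C,\tag{2.3}$$

where $C$ is a positive constant and $\xi_n$ is a positive sequence that may diverge arbitrarily slowly. Removing the square root gives the corrected condition

$$\min_{\gamma\in\Gamma_u}\frac{\delta_\gamma}{\xi_n+H(d_\gamma)}>C.\tag{2.4}$$

Both conditions are required only for all large $n$.

**Theorem 1.** *In the setup of Section 2.1, fix any $0<\alpha<1$.*

*(i) If the true terms are asymptotically detectable at level $\alpha$, then*
$$\min_{\gamma\in\Gamma_u}\delta_\gamma/\sqrt{d_\gamma}\to\infty.$$

*(ii) If $m\to\infty$ and (2.4) holds with $C=16$ for some $\xi_n\to\infty$, then the true terms are asymptotically detectable at level $\alpha$.*

*(iii) Suppose that $\mathbf 1,x_1,\dots,x_p$ are orthogonal, $m\to\infty$, $p\to\infty$ and $p_0/p\to0$. Then $P(D_n)\to0$ along any subsequence on which $\min_{\gamma\in\Gamma_u}\delta_\gamma\le p/16$. Consequently, for every positive $\xi_n=o(p)$, detectability at level $\alpha$ implies (2.4) with $C=1/32$, and implies (2.3) with every $C$.*

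Ferrari and Yang (2015) assume that $p\le(1-\varepsilon)n$, that $p_0/p\to0$, and that $\log p_0$ is of order $\log n$. These assumptions imply all the growth conditions above. Part (i) is their first assertion, and it needs detectability at only one level. Part (ii) is their second assertion, corrected. Part (iii) gives their third assertion for both the printed and the corrected condition. It also shows that a correction is unavoidable.

**Corollary 1.** *Take an orthogonal design with $\|x_j\|=1$, $p=\lfloor n/2\rfloor$, $p_0=\lfloor\sqrt n\rfloor$, and $\beta_j=\sqrt p/4$ for $j\in\gamma^*$. Then (2.3) holds for every $C$ and every positive $\xi_n=o(p)$, but $P(D_n)\to0$ at every level.*

Indeed, here $\min_{\gamma\in\Gamma_u}\delta_\gamma=p/16$, so part (iii) applies. The left side of (2.3) is at least $p/\{16(\xi_n+\sqrt p)\}$, which diverges.

The models that cause the failure in part (iii) omit a positive fraction of the predictors, so the logarithm in $H$ plays no role there. The same argument, applied to a correlated design, shows that the logarithm is also needed. This supplement is not used in the proof of Theorem 1.

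**Proposition 1.** *There are designs and coefficients with $p=\lfloor n/2\rfloor$ and $p_0=\lfloor\sqrt n\rfloor$ such that*
$$\delta_\gamma\ge p^{1/3}+(d_\gamma-1)\log p\quad\text{for all }\gamma\in\Gamma_u,$$
*but $P(D_n)\to0$ at every level.*

In this example $\min_{\gamma\in\Gamma_u}\delta_\gamma/(d_\gamma+\log p)\to\infty$. Hence, whatever the constant, $H(d)$ cannot be replaced in part (ii) by $d$, or even by $d+\log p$. Since $H(d)\le d\log p+1$, the example also satisfies (2.4) with $C=1$ and $\xi_n=\log p$. So the constant 16 cannot be lowered to 1.

## 3. Comparison with the Work of Ferrari and Yang (2015) and Zheng, Ferrari and Yang (2019)

The references of Ferrari and Yang (2015) include three sources of chi-square tail and quantile inequalities: Laurent and Massart (2000), Birgé (2001) and Inglot (2010). Theorem 2 of Zheng, Ferrari and Yang (2019) is formulated through the noncentral chi-square distribution function at a central quantile. Our proof uses none of those inequalities and no formula for a noncentral distribution. The critical values are needed only up to a constant factor, which Chebyshev's inequality provides. The only exponential tail bound is the one for a single normal variable. We have not had access to the proof appendices of the two papers, so this comparison rests on their main texts and on the former's reference list.

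Zheng, Ferrari and Yang (2019) treat likelihood ratio tests in general parametric models, which we do not. They assume that $d_\gamma\to\infty$ uniformly over the candidate models, and they require $\delta_\gamma>Bd_\gamma\log(p/d_\gamma)$ for an unspecified large $B$. Part (ii) allows all subset models, including those that omit a single predictor, and its constant is explicit and free of $\alpha$.

For F-tests over all subsets with $p\to\infty$, part (ii) also covers their form of the condition. Suppose that form holds on $\Gamma_u$. If $d_\gamma\le p/2$, then $\delta_\gamma\ge BH(d_\gamma)/3$. If $d_\gamma>p/2$, add predictors to $\gamma$ until $\lfloor p/2\rfloor$ are omitted, with a true one still among them. This cannot increase the noncentrality, so
$$\delta_\gamma\ge B\lfloor p/2\rfloor\log2\ge Bp/5\ge BH(d_\gamma)/5.$$
Since $H(d)\ge H(1)>\log p$, any $B\ge160$ gives (2.4) with $C=16$ and $\xi_n=\log p$.

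Their sharpness result, Theorem 3, assumes a sparse Riesz condition and $\alpha<1/2$. It bounds the worst-case detection probability over a class of coefficients away from one. Their Section 2.5 also notes that squared signals of order $p$, in our normalization, suffice in the normal location model. Part (iii) and Proposition 1 concern explicit designs, and show that the detection probability tends to zero at every level by exhibiting a wrong model that is accepted.

## 4. Concluding Remarks

The proof explains why two scales appear. A model fixed in advance has a null statistic that fluctuates by about $\sqrt d$, which gives the necessary condition. Detectability also requires the rejection of models chosen after seeing the data. Such a choice can lower the statistic by a constant multiple of $d$, and a signal of order $\sqrt d$ cannot make up the difference.

The results of Ferrari and Yang (2015) on lower boundary models take detectability as a hypothesis, and part (ii) supplies it. For instance, on $D_n$ the true model is the unique minimal element of $\widehat\Gamma$ exactly when it belongs to $\widehat\Gamma$. We have not tried to optimize the constants, and we do not claim that (2.4) is necessary for every design.

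## Appendix: Proofs

### A.1. Proof of Theorem 1(i)

Choose $\gamma\in\Gamma_u$ to minimize $r=\delta_\gamma/\sqrt{d_\gamma}$, and write $d=d_\gamma$ and $h=\sqrt{\delta_\gamma/d}$. Let $W\sim N(0,I_d)$ be independent of $s^2$. The event $A=\{\|W\|^2\le q_ds^2\}$ has probability $1-\alpha$.

By rotation invariance, $P(\gamma\in\widehat\Gamma)=P(\|W+a\|^2\le q_ds^2)$ for each $a\in\{-h,h\}^d$. The density of $N(a,I_d)$ with respect to $N(0,I_d)$ is $\prod_i e^{a_iw_i-h^2/2}$. Averaging over the $2^d$ choices of $a$ gives

$$P(\gamma\in\widehat\Gamma)=E(L1_A),\qquad L=\prod_{i=1}^de^{-h^2/2}\cosh(hW_i).$$

We have $\log\cosh x\ge x^2/2-x^4/12$, by integrating $1-\tanh^2x\ge1-x^2$ twice. Hence $L\ge e^{-U}$, where

$$U=\frac{h^2}{2}\big|\|W\|^2-d\big|+\frac{h^4}{12}\sum_{i=1}^dW_i^4\ge0,\qquad EU\le\frac{h^2\sqrt{2d}}{2}+\frac{h^4d}{4}\le r+r^2.$$

Jensen's inequality, applied conditionally on $A$, now yields

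$$P(D_n^c)\ge P(\gamma\in\widehat\Gamma)\ge(1-\alpha)e^{-E(U\mid A)}\ge(1-\alpha)\exp\Big(-\frac{r+r^2}{1-\alpha}\Big).$$

If the left side tends to zero, then $r\to\infty$. ∎

### A.2. The acceptance threshold

From here on $m\to\infty$, so the event $G_n=\{3/4\le s^2\le3/2\}$ has probability tending to one.

**Lemma 1.** *There is a number $d_0=d_0(\alpha)$ such that, for all large $n$, on $G_n$,*
$$q_ds^2\le4d+2/\alpha\ \text{ for all }d\ge1,\qquad q_ds^2\ge d/2\ \text{ for all }d\ge d_0.$$

*Proof.* The number $q_d$ is the upper $\alpha$ quantile of $V/s^2$, where $V\sim\chi^2_d$ is independent of $s^2$. By Chebyshev's inequality,
$$P(V>2d+1/\alpha)\le\frac{2d}{(d+1/\alpha)^2}\le\frac\alpha2.$$
Once $P(G_n^c)\le\alpha/2$, it follows that $q_d\le\frac43(2d+1/\alpha)$ for every $d$. Also, $V/(ds^2)\to1$ in probability as $\min(d,m)\to\infty$, so $q_d\ge2d/3$ when $d$ and $m$ are both large. Multiply these bounds by the bounds on $s^2$. ∎

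### A.3. Proof of Theorem 1(ii)

Take $n$ so large that (2.4) and Lemma 1 apply and $\xi_n\ge1/(2\alpha)$. On $G_n$, any $\gamma\in\Gamma_u\cap\widehat\Gamma$ satisfies

$$T_\gamma\le4d_\gamma+2/\alpha\le4\{H(d_\gamma)+\xi_n\}\le\delta_\gamma/4.$$

The unit vector $u=Q_\gamma\mu/\sqrt{\delta_\gamma}$ lies in the range of $Q_\gamma$. Thus $\sqrt{T_\gamma}\ge u^\top Y$, and $u^\top Y\sim N(\sqrt{\delta_\gamma},1)$. The normal tail bound $P\{N(0,1)\le-t\}\le e^{-t^2/2}$, $t\ge0$, gives

$$P(\gamma\in\widehat\Gamma,\ G_n)\le P\big(u^\top Y\le\sqrt{\delta_\gamma}/2\big)\le e^{-\delta_\gamma/8}\le e^{-2\xi_n-2H(d_\gamma)}.$$

At most $e^{H(d)}$ models omit exactly $d$ predictors, and $H(d)\ge d$. Therefore

$$P(D_n^c)\le P(G_n^c)+e^{-2\xi_n}\sum_{d\ge1}e^{-d}\to0.\qquad∎$$

### A.4. Proof of Theorem 1(iii)

Rescale the predictors to unit length. The variables $Z_k=x_k^\top Y\sim N(\beta_k,1)$ are then independent, and
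$$T_\gamma=\sum_{k\notin\gamma}Z_k^2,\qquad \delta_\gamma=\sum_{k\notin\gamma}\beta_k^2.$$
Along the given subsequence, choose $j\in\gamma^*$ with $\beta_j^2\le p/16$. Let $\widehat\gamma\in\Gamma_u$ be the model that omits exactly $j$ and the members of

$$S=\{k\notin\gamma^*:|Z_k|\le1/2\}.$$

We have $P\{|N(0,1)|\le1/2\}>1/3$, $p_0/p\to0$ and $|Z_j|\le\sqrt p/4+O_P(1)$. So, with probability tending to one, $|S|\ge p/3$ and $Z_j^2\le p/12\le|S|/4$. Together with Lemma 1, this gives

$$T_{\widehat\gamma}\le Z_j^2+|S|/4\le d_{\widehat\gamma}/2\le q_{d_{\widehat\gamma}}s^2\tag{A.1}$$

with probability tending to one. The lemma applies to the random $d_{\widehat\gamma}$ because it holds for all $d\ge d_0$ simultaneously. By (2.2), $P(\widehat\gamma\in\widehat\Gamma)\to1$, and so $P(D_n)\to0$ along the subsequence.

Detectability therefore forces $\min_{\gamma\in\Gamma_u}\delta_\gamma>p/16$ for all large $n$. If $\xi_n=o(p)$, the denominators in (2.4) are eventually at most $2p$, and those in (2.3) are at most $\xi_n+\sqrt p=o(p)$. Both remaining claims follow. ∎

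### A.5. Proof of Proposition 1

Let $e_1,\dots,e_p$ be orthonormal and orthogonal to $\mathbf 1$, and put $t=\sqrt{\log p}$. Define

$$x_1=p^{1/6}e_1+t\sum_{k>p_0}e_k,\qquad x_k=e_k\quad(k\ge2).$$

Take $\beta_1=1$, $\beta_2=\dots=\beta_{p_0}=p$, and all other coefficients zero.

If $\gamma$ omits some $k\in\{2,\dots,p_0\}$, then $e_k$ lies in the range of $Q_\gamma$, so $\delta_\gamma\ge p^2$. Every other $\gamma\in\Gamma_u$ omits the first predictor and $d_\gamma-1$ noise predictors. For such a model $Q_\gamma$ projects onto the span of $\{e_k:k\notin\gamma\}$, so $\delta_\gamma=p^{1/3}+(d_\gamma-1)\log p$. The stated lower bound holds in both cases.

Now put $Z_k=e_k^\top Y$, and define $S$ and $\widehat\gamma$ as in Section A.4 with $j=1$. Again $T_{\widehat\gamma}=Z_1^2+\sum_{k\in S}Z_k^2$. For $k>p_0$ the $Z_k$ are independent $N(t,1)$. With $\phi$ the standard normal density and $n$ large,

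$$P(|Z_k|\le1/2)\ge P(0\le Z_k\le 1/2)\ge\phi(t)/2=(8\pi p)^{-1/2}.$$

Since $\sqrt{8\pi}<6$, Chebyshev's inequality for the binomial variable $|S|$ gives $P(|S|\ge\sqrt p/6)\to1$. Also $Z_1^2=O_P(p^{1/3})$, so $P(Z_1^2\le|S|/4)\to1$. Hence (A.1) holds with probability tending to one, and $P(D_n)\to0$. ∎
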